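# General trimmed estimation: a corrected limit theorem with a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Čížek (2008) states that the general trimmed estimator is consistent and asymptotically normal for β-mixing data. We show by three counterexamples that the normality statement fails under its stated assumptions, and we give a short proof of a corrected version. Under mixing, smoothness, Vapnik–Červonenkis (VC), moment and identification conditions, the estimator is asymptotically normal if its objective function is continuous and the mean trimmed score is differentiable jointly in the parameter and the trimming level. The limit involves a long-run variance, which reduces to Čížek's formula for independent data satisfying his identification condition. If the objective function has jumps, a modified estimator attains the same limit.

## 1 Introduction

A trimmed estimator gains robustness by discarding, at each parameter value, a fixed fraction of the observations. The best-known example is least trimmed squares (LTS; Rousseeuw, 1984). In the general trimmed estimator (GTE) of Čížek (2008), a function $r$ ranks the observations and a loss $s$ is summed over those retained. The main result of that paper, Theorem 3.2, asserts asymptotic normality for β-mixing data. (Statements and numbering refer to the manuscript version.)

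Let us first recall the available arguments. Čížek's proof uses nine auxiliary statements. They establish uniform rates for sample quantiles, in probability and in mean, transfer these rates to the trimming indicators, and then treat asymptotic linearity and $\sqrt n$-consistency separately. Zuo (2023) proposes a concise argument for linear LTS with independent data. His variance lacks the term $J$ caused by the movement of the trimming set (see Section 4.1), so it does not give the result considered here. Closest to our method is the work of Cator and Lopuhaä (2012) on the minimum covariance determinant estimator for independent data. They treat the trimming radius as an additional unknown, determined by counting the retained points.

Our aim is a short proof for GTE. The theorem cannot be proved exactly as stated, because it is false. We make three amendments, and Section 4.2 shows that none can be omitted even if the other two are made.

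1. For dependent data, the variance of the trimmed score is replaced by a long-run variance.
2. The objective function is required to be continuous. This is automatic for $r=s$, hence for LTS and maximum trimmed likelihood. For arbitrary $r$, we obtain the limit law for a modified estimator.
3. The mean trimmed score is required to be differentiable in the parameter and the trimming level jointly, not only in the parameter.

Our remaining assumptions follow from Čížek's, with three of his conditions read in the way his proofs use them (Section 2.2). His density bounds, his conditional moment condition, and differentiability of $r$ are not needed.

The proof replaces $r$ by its probability integral transform. The population threshold is then the same constant for all parameter values, and a band of width $\eta$ has probability exactly $\eta$. A single expansion of trimmed sums, applied to the constant function and to the score, gives the behavior of both the threshold and the estimator. Three short lemmas suffice. The probabilistic tools are the ergodic theorem and the general central limit theorem of Arcones and Yu (1994), which Čížek also uses.

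The counting equation is taken from Cator and Lopuhaä (2012), and fractional trimming weights go back at least to Gordaliza (1991). The passage from an expansion to normality is that of Huber (1967) and Pakes and Pollard (1989).

Section 2 introduces the estimator and the assumptions, Section 3 states the results, and Section 4 contains examples and counterexamples. Proofs are collected in the Appendix.

## 2 General trimmed estimator

We define the estimator (Section 2.1), list the assumptions (Section 2.2), and pass to the normal equations (Section 2.3).

### 2.1 Definition

Let $Z_i=(x_i,y_i)$, $i\in\mathbb N$, be random vectors and let $B\subset\mathbb R^p$. For Borel functions $s$ and $r$, write $s_i(\beta)=s(Z_i;\beta)$ and $r_i(\beta)=r(Z_i;\beta)$. Primes denote derivatives in $\beta$. Fix $0<\lambda<1$, put $h_n=[\lambda n]$, and let $r_{[h_n]}(\beta)$ be the $h_n$th smallest of $r_1(\beta),\dots,r_n(\beta)$.

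A set $H\subset\{1,\dots,n\}$ of size $h_n$ is *admissible at* $\beta$ if $r_i(\beta)\le r_j(\beta)$ for all $i\in H$ and $j\notin H$. The GTE $\hat\beta_n$ is any minimizer over $B$ of

$$S_n(\beta)=\sum_{i\in H(\beta)}s_i(\beta),\tag{1}$$

where $H(\beta)$ is admissible at $\beta$. Ties may be broken by any rule for which a minimizer exists. For continuous $r,s$ and compact $B$, choosing the smallest sum is such a rule, since it makes $S_n$ lower semicontinuous.

### 2.2 Assumptions

Let $\beta^0$ be the true parameter and $G_\beta$ the distribution function of $r_i(\beta)$. Define

$$U_i(\beta)=G_\beta(r_i(\beta)),\qquad u_n(\beta)=G_\beta(r_{[h_n]}(\beta)),\qquad \nu_i(\beta,u)=I(U_i(\beta)\le u).$$

Abbreviate $\nu_i=\nu_i(\beta^0,\lambda)$ and $\psi_i=s_i'(\beta^0)$, and put

$$M(\beta,u)=E\,\psi_i\nu_i(\beta,u),\qquad Q=E\,s_i''(\beta^0)\nu_i,\qquad V_s=E\,\psi_i\psi_i^\top\nu_i.\tag{2}$$

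Let $J$ be the derivative of $M(\cdot,\lambda)$ at $\beta^0$. Then $Q,J,V_s$ are Čížek's $Q_s(\lambda),J_s(\lambda),V_s(\lambda)$. Below, $N\subset B$ is some closed ball centered at $\beta^0$, and $\bar u$ is some number in $(\lambda,1)$.

**Assumptions D**

- **D1** The sequence $(Z_i)$ is strictly stationary. For some $\rho>2$, its β-mixing coefficients $b_k$ satisfy $k^{\rho/(\rho-2)}(\log k)^{2(\rho-1)/(\rho-2)}b_k\to0$.
- **D2** Every $G_\beta$, $\beta\in B$, is continuous.

**Assumptions F**

- **F1** The functions $r_i$ and $s_i$ are continuous on $B$. Almost surely, $s_i$ is twice differentiable on $N$.
- **F2** The sets $\{z:r(z;\beta)\le c\}$, $\beta\in N$, $c\in\mathbb R$, form a VC class. Each coordinate of $s'(\cdot\,;\beta)$, $\beta\in N$, forms a VC-subgraph class.
- **F3** The derivative $J$ exists, $A=Q+J$ is nonsingular, and the following variables are integrable:

$$\text{(a) }\sup_{\beta\in B}|s_i(\beta)|\nu_i(\beta,\bar u),\qquad\text{(b) }\sup_{\beta\in N}\|s_i'(\beta)\|^\rho\nu_i(\beta,\bar u),$$

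$$\text{(c) }\sup_{\beta\in N\setminus\{\beta^0\}}\frac{\|s_i'(\beta)-\psi_i\|}{\|\beta-\beta^0\|}\,\nu_i(\beta,\bar u).$$

**Assumptions I**

- **I1** The set $B$ is compact.
- **I2** The function $S(\beta)=E\,s_i(\beta)\nu_i(\beta,\lambda)$ has its unique minimum at $\beta^0$.
- **I3** $M(\beta^0,\lambda)=0$.

Let us compare these with the original assumptions. Čížek also requires $G_\beta$ to have a density bounded above and below around its $\lambda$-quantile, uniformly in $\beta$ (his D3, which forces $\lambda<1$). He assumes further that $r$ is differentiable, that $s''$ is locally Lipschitz, that $A$ and $V_s$ are positive definite, and that a conditional moment of $s'$ is bounded (his F4). His envelope conditions involve sample quantiles:

$$E\sup_{\beta\in K}\sup_{n\ge n_0}g_i(\beta)\,I\big(r_i(\beta)\le r_{[h_n]}(\beta)\big)<\infty,\tag{3}$$

for $g=|s|$ with $K=B$, and for $g=\|s'\|^\rho$ and $g=\|s''\|$ with $K=N$. His version of I3 is

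$$E\,\psi_i\,I\big(r_i(\beta^0)\le r_{[h_n]}(\beta^0)\big)=0\quad\text{for every }n.\tag{4}$$

We read three of his conditions as they are used in his proofs.

- **R1** The bound (3) is uniform in $i$ (proof of his Corollary A.6).
- **R2** The VC property of $r$ applies to its level sets (proof of his Lemma A.3). This is not in general equivalent to the subgraph property.
- **R3** The Lipschitz constant of $s''$ is common to all observations (proof of his Lemma A.7). An integrable constant would suffice.

**Proposition 2.1** *Read according to R1–R3, Assumptions D, F, and I of Čížek (2008) imply those above.*

*Proof:* See Appendix C. □

The next assumption is the third amendment. It does not follow from the original ones.

**Assumption M** The function $M(\beta,u)$ is differentiable at $(\beta^0,\lambda)$. Its partial derivative in $u$ there is denoted by $m$.

### 2.3 Normal equations

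Let $W_n(\beta)$ be the convex hull of the indicator vectors of the sets admissible at $\beta$. Since $G_\beta$ is nondecreasing, every $w\in W_n(\beta)$ satisfies

$$\sum_{i=1}^n w_i=h_n,\qquad I\big(U_i(\beta)<u_n(\beta)\big)\le w_i\le I\big(U_i(\beta)\le u_n(\beta)\big).\tag{5}$$

Define the trimmed score $\Psi_n(\beta,w)=n^{-1}\sum_{i=1}^n w_is_i'(\beta)$.

**Lemma 2.2** *Let F1 hold. If $\hat\beta_n$ is interior to $N$ and $S_n$ is continuous at $\hat\beta_n$, then $\Psi_n(\hat\beta_n,w)=0$ for some $w\in W_n(\hat\beta_n)$.*

*Proof:* See Appendix A. □

For $r=s$, the function $S_n=\min_{|H|=h_n}\sum_{i\in H}s_i$ is continuous. For $r\ne s$, it can jump when two observations exchange ranks, contrary to Čížek's Lemma 2.1. To cover this case, define the *modified estimator* $\tilde\beta_n$ by minimizing

$$\sqrt n\,\|\Psi_n(\beta,w)\|+\|\beta-\hat\beta_n\|\tag{6}$$

to within $1/n$, over $w\in W_n(\beta)$ and those $\beta\in B$ at which the derivatives exist. Estimators based on trimmed moment equations are also studied by Čížek (2016).

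## 3 Asymptotic properties

Consistency requires none of the three amendments.

**Theorem 3.1** *Under Assumptions D, I1, I2, the continuity part of F1, and F3(a), $\hat\beta_n\to\beta^0$ almost surely.*

To state the limit law, put

$$\xi_i=\psi_i\nu_i-m(\nu_i-\lambda),\qquad \Sigma=E\,\xi_1\xi_1^\top+\sum_{k\ge2}E\big(\xi_1\xi_k^\top+\xi_k\xi_1^\top\big).$$

**Theorem 3.2** *Let Assumptions D, F, I, and M hold. Let $\beta_n$ be either*

*(a) the GTE $\hat\beta_n$, provided that $S_n$ is continuous on $N$ with probability tending to one (for example, if $r=s$), or*

*(b) the modified estimator $\tilde\beta_n$, with no condition on $S_n$.*

*Then*

$$\sqrt n(\beta_n-\beta^0)=-A^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_p(1)\ \xrightarrow{d}\ \mathcal N\big(0,\,A^{-1}\Sigma A^{-\top}\big).\tag{7}$$

*If the observations are independent and (4) holds, then $m=0$ and $\Sigma=V_s$.*

*Proof of both theorems:* See Appendix B. □

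In the last case, with $A$ symmetric, the variance is exactly Čížek's $V(\lambda)=(Q+J)^{-1}V_s(Q+J)^{-1}$. His formula also holds for dependent data if $\psi_i\nu_i(\beta^0,u)$ is a martingale difference sequence for each $u$ near $\lambda$, since then $m=0$ and the $\xi_i$ are uncorrelated.

## 4 Examples of trimmed estimators

We check Assumption M in two standard settings (Section 4.1) and then show that each amendment is needed (Section 4.2). The proofs of the theorems do not use this section.

### 4.1 Differentiability condition

If $r$ depends on the data only through $x_i$ and $E(\psi_i\mid x_i)=0$, then $M\equiv0$. This covers Čížek's symmetrically trimmed likelihood for binary choice. Its objective function generally has jumps, so part (b) of Theorem 3.2 is the relevant one.

Next, consider LTS in the model $y=\mu(x,\beta^0)+\varepsilon$. Let $\varepsilon$ be independent of $x$, with a symmetric density $f$ such that $(1+|e|)f(e)$ is bounded. Suppose that $f$ is continuous and positive at the point $a$ with $P(|\varepsilon|\le a)=\lambda$. Let $d=\mu(x,\beta)-\mu(x,\beta^0)$ have gradient $\mu'$ at $\beta^0$ and satisfy $|d|\le L(x)\|\beta-\beta^0\|$ with $EL^2<\infty$.

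The trimming sets are $\{|\varepsilon-d|\le c\}$. By dominated convergence, up to errors $o(\|\beta-\beta^0\|+|c-a|)$,

$$P(|\varepsilon-d|\le c)=\lambda+2f(a)(c-a),$$

$$E\,\psi\, I(|\varepsilon-d|\le c)=-4af(a)\,E(\mu'\mu'^\top)(\beta-\beta^0).$$

By the first relation, the set of probability $u$ has $c-a=O(\|\beta-\beta^0\|+|u-\lambda|)$. The second then gives Assumption M, with $m=0$ and $J=-4af(a)E(\mu'\mu'^\top)$.

### 4.2 Counterexamples to the original statement

In all three examples, $\lambda=1/2$, $B=[-1/4,1/4]$, $\beta^0=0$, and $s=(y-\beta)^2$. Thus $\psi_i=-2y_i$, $Q=1$, and $V_s>0$. The data are bounded and independent or 1-dependent, and $r$ is a polynomial. Hence the original mixing, smoothness, VC and moment conditions, including F4, hold with or without R1–R3. Condition (4) follows by changing the sign of all $y_i$. It remains in each case to check the density bounds D3, condition I2, and $Q+J>0$.

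**Example 1 (dependence).** Let all $x_i,e_i$ be independent and uniform on $[-1,1]$. Put $y_i=e_i+e_{i-1}$ and $r=x^2$. Then $G_\beta(z)=\sqrt z$ on $[0,1]$, $S(\beta)=1/3+\beta^2/2$, and $M\equiv0$. All original assumptions hold, as do Assumption M and the continuity of $S_n$.

Here $V_s=4/3$ and $E\,\xi_1\xi_2=1/3$. By Theorem 3.2, the limit is $\mathcal N(0,2)$, whereas the original statement gives $\mathcal N(0,4/3)$.

**Example 2 (jumps).** Let all $x_i,y_i$ be independent and uniform on $[-1,1]$, and let $r=(x-\beta)^2$. Then $G_\beta(z)=\sqrt z$ on $[0,9/16]$, $S(\beta)=1/6+\beta^2/2$, and $M\equiv0$. All original assumptions and Assumption M hold. We show that $\sqrt n|\hat\beta_n|\to\infty$ in probability.

Order the observations by $x$. The reordered responses $y_{(j)}$ remain i.i.d. and independent of the $x_i$. The set $H(\beta)$ is a block $\{k+1,\dots,k+h_n\}$, where $k=k(\beta)$ satisfies

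$$x_{(k)}+x_{(k+h_n)}\le2\beta\le x_{(k+1)}+x_{(k+1+h_n)}.$$

Uniform spacings are normalized i.i.d. exponential variables. An exponential inequality and a union bound therefore give $x_{(j+l)}-x_{(j)}=2l/n+o_p(n^{-1/2})$, uniformly in $j$ and $l\le C\sqrt n$, for each fixed $C$. Hence, uniformly in $|t|\le L$,

$$k(t/\sqrt n)-k(0)=t\sqrt n/2+o_p(\sqrt n).$$

Now write

$$S_n(\beta)=\sum_{j\in H(\beta)}y_{(j)}^2-2\beta\sum_{j\in H(\beta)}y_{(j)}+h_n\beta^2.$$

By Kolmogorov's inequality, the last two terms are $O_p(1)$ uniformly in $|\beta|\le L/\sqrt n$. As $k$ increases, the first term moves by steps $y_{(k+h_n)}^2-y_{(k)}^2$. These are i.i.d. and centered over any range of fewer than $h_n$ values of $k$.

By Donsker's theorem, $n^{-1/4}\{S_n(t/\sqrt n)-S_n(0)\}$ converges weakly on $[-L,L]$ to a positive multiple of a two-sided Brownian motion $W$. For $K<L$, it follows that

$$\limsup_n P\big(\sqrt n|\hat\beta_n|\le K\big)\le P\Big(\min_{|t|\le K}W(t)=\min_{|t|\le L}W(t)\Big).$$

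The right side tends to zero as $L\to\infty$, which proves the claim. The mechanism is that of Kim and Pollard (1990).

**Example 3 (failure of Assumption M).** Take LTS, $r=s$, with i.i.d. $y_i$ whose density is $1/4$ for $|y|\le1$ and $1/8$ for $1<|y|\le3$. The variable $|y-\beta|$ has median $1+|\beta|/3$ and a density between $1/4$ and $1/2$ on $(0,2)$, so D3 holds. It is stochastically larger than $|y|$, with a strictly larger median if $\beta\neq0$. Since $S(\beta)=\int_0^{1/2}G_\beta^{-1}(t)\,dt$, I2 follows.

For small $\beta$ and $v$, the interval with center $\beta$ and probability $1/2+v$ arises from $[-1,1]$ by adding signed masses $a_+$ and $a_-$ at its right and left ends. Adding mass $a$ moves an end outward by $6a+2|a|$. With $v=a_++a_-$ and $D=a_+-a_-$, we obtain

$$\beta=3D+\operatorname{sgn}(vD)\min(|v|,|D|),\qquad M(\beta,\tfrac12+v)=-2D+O(\beta^2+v^2).\tag{8}$$

Setting $v=0$ gives $J=-2/3$, so $Q+J=1/3>0$ and all original assumptions hold. The three cases $v\ge|D|$, $|v|<|D|$, and $v\le-|D|$ of (8) show that $|\beta|\le3|\beta-2D|+2|v|$ always, and that

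$$|\beta|=\max\{2|\beta-2D|,\ 3|\beta-2D|-2v\}\quad\text{if }\beta\ne2D.$$

Take $\beta=\hat\beta_n$ and $v=u_n(\hat\beta_n)-1/2$. Lemmas 2.2 and A.2, which do not use Assumption M, yield

$$\hat\beta_n-2D=-\frac1n\sum_i\psi_i\nu_i+o_p(n^{-1/2}+|\hat\beta_n|),\qquad v=-\frac1n\sum_i(\nu_i-\tfrac12)+o_p(n^{-1/2}).$$

Thus $\hat\beta_n=O_p(n^{-1/2})$, and $\sqrt n(\hat\beta_n-2D,\,v)$ converges in law to $(X,Y)$. These are independent centered normal variables with variances $V_s$ and $1/4$. As $X\ne0$ almost surely,

$$\sqrt n|\hat\beta_n|\xrightarrow{d}\max\{2|X|,\ 3|X|-2Y\}.$$

The mean of this limit strictly exceeds $E(3|X|-2Y)=3E|X|$. The original statement predicts the law of $3|X|$, and so it fails even for LTS with i.i.d. data. A related effect of irregular quantiles on trimmed means was found by Stigler (1973).

## 5 Conclusion

On the probability scale, the limit theory of GTE reduces to one expansion of trimmed sums. Under Assumptions D, F, I, and M, it gives asymptotic normality of the minimizer when the objective function is continuous, and of the modified estimator in general. We have not determined the limit law of the minimizer itself when the objective function has jumps.

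## Appendix

Write $P_nf=n^{-1}\sum_{i\le n}f(Z_i)$ and $Pf=Ef(Z_1)$, where random parameters of $f$ are held fixed. Probabilities are outer probabilities where necessary. We use two general results.

**Uniform law of large numbers** (cf. Tauchen, 1985). Let $(Z_i)$ be stationary and ergodic, as it is under D1, and let $\Theta$ be a compact metric space. Suppose that $\theta\mapsto f_\theta(Z_1)$ is almost surely continuous at each fixed point, and that $E\sup_\theta|f_\theta(Z_1)|<\infty$. Then $Pf_\theta$ is continuous and $\sup_\theta|(P_n-P)f_\theta|\to0$ almost surely.

Indeed, by dominated convergence, finitely many balls on which the oscillation of $f_\theta$ has small mean cover $\Theta$. The ergodic theorem applies to the supremum and infimum over each ball.

**Uniform central limit theorem** (Arcones and Yu, 1994). Assume D1, and let $\mathcal F$ be a measurable VC-subgraph class with an envelope in $L^\rho(P)$. Then $\sqrt n(P_n-P)$ converges weakly in $\ell^\infty(\mathcal F)$ to a centered Gaussian process with the long-run covariance. Its paths are bounded and uniformly $L^\rho$-continuous. In particular, $(P_n-P)(f_n-f_0)=o_p(n^{-1/2})$ whenever random $f_n\in\mathcal F$ and fixed $f_0\in\mathcal F$ satisfy $P|f_n-f_0|^\rho\to0$ in probability.

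We also need a continuity property. By D2, each $U_i(\beta)$ is uniform on $(0,1)$, so $E\,\nu_i(\beta,u)=u$. If $\beta_k\to\beta$, then $G_{\beta_k}\to G_\beta$ weakly by F1, hence uniformly by D2. Therefore $U_i(\cdot)$ is continuous, and $\nu_i(\cdot,\cdot)$ is almost surely continuous at each fixed $(\beta,u)$.

### A Lemmas on trimmed sums

*Proof of Lemma 2.2:* Suppose that the compact convex set $\{\Psi_n(\hat\beta_n,w):w\in W_n(\hat\beta_n)\}$ does not contain zero. Then some vector $d$ satisfies $\sum_{i\in H}d^\top s_i'(\hat\beta_n)<0$ for every $H$ admissible at $\hat\beta_n$.

Along some sequence $t\downarrow0$, the set $H(\hat\beta_n+td)$ equals a fixed $H$. By continuity of $r$, this set is admissible at $\hat\beta_n$. By continuity of $S_n$, we have $\sum_{i\in H}s_i(\hat\beta_n)=S_n(\hat\beta_n)$. Hence $S_n(\hat\beta_n+td)<S_n(\hat\beta_n)$ for small $t$ in the sequence, a contradiction. □

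**Lemma A.1** *Under Assumptions D, I1, and continuity of $r$, $\sup_{\beta\in B}|u_n(\beta)-\lambda|\to0$ almost surely.*

*Proof:* For small $\eta>0$, the uniform law of large numbers gives $P_n\nu(\beta,\lambda\pm\eta)\to\lambda\pm\eta$ uniformly in $\beta$. Since $h_n/n\to\lambda$, the $h_n$th smallest of the $U_i(\beta)$, which is $u_n(\beta)$, eventually lies in $(\lambda-\eta,\lambda+\eta]$ for all $\beta$. □

The next lemma is the main step.

**Lemma A.2** *Let Assumptions D, F, and I hold. Let $\beta_n\to\beta^0$ in probability, $w\in W_n(\beta_n)$, and $u_n=u_n(\beta_n)$. Then*

$$u_n-\lambda=-P_n(\nu-\lambda)+o_p(n^{-1/2}),\tag{9}$$

$$\Psi_n(\beta_n,w)=P_n\psi\nu+Q(\beta_n-\beta^0)+M(\beta_n,u_n)+o_p\big(n^{-1/2}+\|\beta_n-\beta^0\|\big).\tag{10}$$

*Proof:* Let $g$ be the constant $1$ or a coordinate of $s'$, and put $f_{\beta,u}=g(\beta)\nu(\beta,u)$ for $\beta\in N$ and $0<u\le\bar u$. We claim that

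$$\frac1n\sum_{i=1}^n w_ig_i(\beta_n)=Pf_{\beta_n,u_n}+(P_n-P)f_{\beta^0,\lambda}+o_p(n^{-1/2}).\tag{11}$$

Treating $g^+$ and $g^-$ separately, we may assume $g\ge0$. Each $\nu(\beta,u)$ is the indicator of a level set of $r(\cdot\,;\beta)$. So the $f_{\beta,u}$ form a VC-subgraph class, by F2 and the stability of VC classes under complements, unions and intersections (van der Vaart and Wellner, 1996, Lemmas 2.6.17 and 2.6.18). The class has an envelope $F\in L^\rho$ by F3(b). By dominated convergence, $f_{\beta,u}\to f_{\beta^0,\lambda}$ in $L^\rho$ as $(\beta,u)\to(\beta^0,\lambda)$.

By (5), the left side of (11) lies between the values of $P_nf_{\beta_n,u}$ at $u=u_n-1/n$ and $u=u_n$. For both values, Lemma A.1 and the uniform central limit theorem give

$$P_nf_{\beta_n,u}=Pf_{\beta_n,u}+(P_n-P)f_{\beta^0,\lambda}+o_p(n^{-1/2}).$$

The two indicators differ on a set of probability $1/n$. By Hölder's inequality, the two values of $Pf_{\beta_n,u}$ differ by at most $\|F\|_\rho\,n^{-1+1/\rho}=o(n^{-1/2})$. This proves (11).

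For $g=1$, (11) reads $h_n/n=u_n+P_n(\nu-\lambda)+o_p(n^{-1/2})$, which is (9).

For $g=s'$, we have $Pf_{\beta^0,\lambda}=0$ by I3. Moreover, as $(\beta,u)\to(\beta^0,\lambda)$,

$$Pf_{\beta,u}-M(\beta,u)=E\{s_i'(\beta)-\psi_i\}\nu_i(\beta,u)=Q(\beta-\beta^0)+o(\|\beta-\beta^0\|),$$

by dominated convergence with the envelope F3(c). Thus (11) gives (10). □

### B Proof of consistency and asymptotic normality

*Proof of Theorem 3.1:* Fix a small $\eta>0$. By (5) and Lemma A.1, almost surely for large $n$ and all $\beta$,

$$\big|S_n(\beta)/n-P_ns(\beta)\nu(\beta,\lambda)\big|\le P_n|s(\beta)|\{\nu(\beta,\lambda+\eta)-\nu(\beta,\lambda-\eta)\}.$$

The uniform law of large numbers therefore gives

$$\limsup_n\sup_\beta|S_n(\beta)/n-S(\beta)|\le\sup_\beta P|s(\beta)|\{\nu(\beta,\lambda+\eta)-\nu(\beta,\lambda-\eta)\}.$$

The right side tends to zero with $\eta$, because $P|s(\beta)|\nu(\beta,u)$ is continuous on the compact set $B\times[0,\bar u]$. Hence $S_n/n$ converges uniformly to the continuous function $S$, whose unique minimizer on the compact set $B$ is $\beta^0$. □

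*Proof of Theorem 3.2:* By (9) and the central limit theorem, $u_n-\lambda=O_p(n^{-1/2})$. Expand $M$ in (10) at $(\beta^0,\lambda)$ and substitute (9). For every consistent sequence $\beta_n$ and every $w\in W_n(\beta_n)$, this gives

$$\Psi_n(\beta_n,w)=P_n\xi+A(\beta_n-\beta^0)+o_p\big(n^{-1/2}+\|\beta_n-\beta^0\|\big),\tag{12}$$

where $\sqrt nP_n\xi\xrightarrow{d}\mathcal N(0,\Sigma)$. Suppose that the left side is $o_p(n^{-1/2})$. Since $A$ is nonsingular, (12) first gives $\{1-o_p(1)\}\|\beta_n-\beta^0\|=O_p(n^{-1/2})$, and then (7).

In case (a), $\hat\beta_n$ is consistent by Theorem 3.1. By Lemma 2.2, the left side of (12) vanishes for a suitable $w$, with probability tending to one.

In case (b), apply (12) to $\beta^0-A^{-1}P_n\xi$. Together with Theorem 3.1, it shows that criterion (6) is $o_p(1)$ at this point, and hence at $\tilde\beta_n$. So $\tilde\beta_n$ is consistent and its trimmed score is $o_p(n^{-1/2})$. This proves (7) in both cases.

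Finally, let the observations be independent and assume (4). Observation 1 is retained at $\beta^0$ when $U_1(\beta^0)$ is below the $h_n$th smallest of $U_2(\beta^0),\dots,U_n(\beta^0)$. This order statistic is independent of $Z_1$ and has density proportional to $p_n(u)=u^{h_n-1}(1-u)^{n-1-h_n}$. By Fubini's theorem, (4) says that

$$\int_0^1M(\beta^0,u)\,p_n(u)\,du=0.$$

Fix $k$ with $h_k\ge1$. Each ratio $p_{n+1}/p_n$ equals $u$ or $1-u$, so the functions $p_n/p_k$, $n\ge k$, are polynomials of degrees $0,1,2,\dots$. The integrable function $M(\beta^0,\cdot)p_k$ is thus orthogonal to all polynomials and vanishes almost everywhere. Hence $m=0$, $\xi_i=\psi_i\nu_i$, and $\Sigma=V_s$. □

### C Comparison of the assumptions

*Proof of Proposition 2.1:* Since $\nu_i(\beta,\lambda)=I(r_i(\beta)\le G_\beta^{-1}(\lambda))$ almost surely, only I3 and the envelopes in F3 need an argument. For I3, let $n\to\infty$ in (4), using Lemma A.1 and dominated convergence with the envelope in (3).

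For the envelopes, fix $\beta\in K$. We first show that $P(u_n(\beta)>\lambda)>0$ for some $n\ge n_0$. Otherwise, for every $n\ge n_0$, the variable $\sum_{i=1}^n\nu_i(\beta,\lambda)-h_n$ is nonnegative with mean $\lambda n-h_n$. By stationarity, the same holds for the sum over $2,\dots,n+1$. Subtracting the two gives

$$E|\nu_{n+1}(\beta,\lambda)-\nu_1(\beta,\lambda)|\le2(\lambda n-[\lambda n]).$$

By mixing, the left side tends to $2\lambda(1-\lambda)>0$. The right side has lower limit zero, a contradiction.

Fix such an $n$. As $u_n(\cdot)$ is continuous, there are $u>\lambda$ and a neighborhood $O$ of $\beta$ in $K$ for which the event $C=\{\inf_Ou_n>u\}$ has positive probability. On $C$, the variable $F_i=\sup_{\gamma\in O}g_i(\gamma)\nu_i(\gamma,u)$ is bounded by the supremum in (3). So $\sup_iE\,F_iI(C)<\infty$ by R1. For each constant $t$, mixing gives

$$P(C)\,E\min(F_1,t)=\lim_{i\to\infty}E\min(F_i,t)I(C)\le\sup_iE\,F_iI(C).$$

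Hence $EF_1<\infty$. Cover $K$ by finitely many such neighborhoods, and let $\bar u$ be the smallest level $u$ obtained for the three choices of $g$. This gives F3(a), F3(b), and the integrability of $\sup_N\|s_i''(\beta)\|\nu_i(\beta,\bar u)$.

Finally, if $L$ is the Lipschitz constant in R3, the quotient in F3(c) is at most $\|s_i''(\beta)\|+L\operatorname{diam}N$. This gives F3(c). □
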